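# Trust Regions without Mixing: Policy Improvement Bounds for Average MDPs with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods for average-reward constrained MDPs, such as ACPO, come with error bounds that multiply the size of the advantage function by a mixing constant. We ask whether the mixing constant is needed, and show that it is not. Let $\epsilon^\star$ be the largest absolute advantage of any stationary policy. In every finite unichain MDP, the error of the trust region surrogate is at most $77\epsilon^\star$ times the average KL divergence between the two policies. No eigenvalue, mixing time, bias span or reward range enters, and an actual ACPO step attains the bound up to the constant. We also prove a sharp entropy inequality for the change in performance. Finally, we show that every total variation sensitivity bound for the stationary distribution implies a KL bound with the same constant. As a consequence, the square root of the relaxation time proposed in the analysis of ACPO, although incorrect for total variation, is correct for KL trust regions in reversible MDPs.

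## 1. Introduction

Many applications of reinforcement learning (RL) run indefinitely and must respect limits on long-run costs. Trust region methods address such problems by optimizing a linear surrogate near the current policy. Their safety rests on a bound for the error of that surrogate.

For Average-Constrained Policy Optimization (ACPO), Agnihotri, Jain and Luo (2024) state an error bound of the form

$$
\sqrt{2\delta}\;\cdot\;\sigma^\star\;\cdot\;\max_s\big|\mathbb E_{a\sim\pi'}A^\pi(s,a)\big|,
\qquad
\sigma^\star=\max_\pi\max_{i\ne1}(1-\lambda_{\pi,i})^{-1/2}.
\tag{1}
$$

Here $\delta$ is the KL radius and $\lambda_{\pi,i}$ are the eigenvalues of the chain induced by $\pi$. The last factor measures how much one action matters. The middle factor measures how slowly the worst policy mixes.

These two factors can be very far apart. A system driven by slowly changing weather mixes slowly, even if every action is forgotten within a few steps. This raises a question:

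> If no single action matters much under any policy, is a trust region step safe, however slowly the MDP mixes?

The usual analysis cannot decide this. It first bounds the shift of the stationary distribution, and that shift can be large even when all advantages vanish. We answer the question affirmatively. Once the maximum over policies in (1) is moved from the eigenvalues to the advantages, the mixing factor can be deleted, and $\sqrt\delta$ improves to $\delta$.

**Main Contributions and Novelty.**

*Algorithmic:* An ACPO step violates a constraint by at most $77\epsilon_C^\star\delta$, where $\epsilon_C^\star$ is the largest absolute cost advantage (Theorem 3.6 and Corollary 4.1). A violation of $\epsilon_C^\star\delta/4$ can occur. The bound yields a line search test that guarantees feasibility and monotone improvement.

*Technical:* We study signed solutions of the stationarity equations. Each determines a policy of its own, and we evaluate it using the advantages of that policy. This gives an entropy inequality with the optimal constant (Theorem 3.2). Applied at all scales simultaneously, it gives a Hardy-type inequality for the advantage function (Lemma 3.5).

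*Significance:* The method also explains the square root in (1). Lemma 3.3 of Agnihotri et al. asserts a total variation sensitivity bound with constant $\sigma^\star$, which fails already for two states. However, any valid constant $\Lambda$ in that lemma automatically becomes $\sqrt{2\Lambda}$ for a KL trust region (Theorem 3.3). For reversible MDPs, this recovers (1) up to an absolute constant.

**Related Work.** Surrogate bounds originate with Kakade and Langford (2002), Schulman et al. (2015) and Achiam et al. (2017), and depend on the effective horizon. For the average criterion, Zhang and Ross (2021) use Kemeny's constant, and Dai and Gluzman (2021) use an ergodicity coefficient. Li et al. (2025) improve the horizon dependence in episodic problems, using a worst-state divergence. To our knowledge, no earlier bound depends on the MDP only through its advantages. Bounded advantage for a single expert policy is the recoverability condition of imitation learning (Ross et al., 2011; Foster et al., 2024). Section 5.2 shows that a condition on one policy does not suffice here.

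KL bounds between occupation measures are known for episodic and discounted MDPs (Neu and Olkhovskaya, 2021; Moulin and Neu, 2023, Lemma A.1). The discounted bound is the case $\Lambda=\gamma/(1-\gamma)$ of Theorem 3.3. Lin, Smith and Zhao (2026) obtain square-root perturbation bounds for Gibbs samplers under structural assumptions such as block factorization. For a Markov kernel, contraction in total variation implies contraction in every $f$-divergence (Cohen et al., 1998). We borrow the integral representation used in that theory (see Sason and Verdú, 2016), but assume no contraction of any transition kernel.

## 2. Preliminaries

We consider an MDP with finite state and action sets $\mathcal S,\mathcal A$, transition probabilities $P(s'|s,a)$ and expected rewards $r(s,a)\in\mathbb R$. Policies are stationary and randomized. The MDP is *unichain*: each induced chain $P_\pi$ has one recurrent class. Aperiodicity is not required.

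The recurrent class of the uniform policy is closed under all actions, so it contains the recurrent class of every policy. We discard all other states. A *positive* policy, meaning one with $\pi(a|s)>0$ everywhere, then induces an irreducible chain.

### 2.1 Average criterion

Let $d_\pi$ be the stationary distribution, $\mu_\pi(s,a)=d_\pi(s)\pi(a|s)$ the occupation measure, and $J(\pi)=\langle\mu_\pi,r\rangle$ the average reward. The advantage function is

$$
A^\pi(s,a)=r(s,a)-J(\pi)+\sum_{s'}P(s'|s,a)V^\pi(s')-V^\pi(s).
$$

The bias $V^\pi$ is determined, up to a constant, by $\sum_a\pi(a|s)A^\pi(s,a)=0$. We write

$$
\epsilon^\star=\max_\pi\max_{s,a}|A^\pi(s,a)|,
\qquad
\Delta=\max_\pi J(\pi)-\min_\pi J(\pi).
$$

The surrogate at $\pi$ is $L_\pi(\pi')=\mathbb E_{s\sim d_\pi,\,a\sim\pi'}A^\pi(s,a)$. A bar on a divergence denotes its average over $s\sim d_\pi$. In particular,

$$
\bar H^2:=\mathbb E_{s\sim d_\pi}\sum_a\Big(\sqrt{\pi'(a|s)}-\sqrt{\pi(a|s)}\Big)^2
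\;\le\;\bar D_{\rm KL}(\pi'\|\pi).
$$

The same inequality holds with the arguments of the statewise KL divergence reversed.

### 2.2 Constrained MDPs

Given costs $C_i$ and limits $l_i$, a policy is feasible if $J_{C_i}(\pi)\le l_i$ for all $i$. A subscript indicates the function used in place of $r$. Over a policy class $\Pi_\Theta$ containing $\pi_k$, the ACPO step is

$$
\max_{\pi\in\Pi_\Theta}L_{\pi_k}(\pi)
\quad\text{s.t.}\quad
J_{C_i}(\pi_k)+L_{\pi_k,C_i}(\pi)\le l_i\ \ \forall i,
\qquad
\bar D_{\rm KL}(\pi\|\pi_k)\le\delta.
\tag{2}
$$

### 2.3 Discounted criterion

A discounted MDP with initial law $\nu$ is the unichain MDP with transitions $\gamma P+(1-\gamma)\nu$. Its average reward is $(1-\gamma)$ times the discounted return, and its advantages are the discounted advantages. All our results therefore cover the discounted setting.

## 3. Policy Improvement without Mixing

Proofs not given here are in Appendix A.

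### 3.1 Signed Flows

A *flow* is a function $m:\mathcal S\times\mathcal A\to\mathbb R$ such that

$$
\sum_am(s',a)=\sum_{s,a}m(s,a)P(s'|s,a)\qquad\text{for all }s'.
$$

Its *mass* is $M(m)=\sum_{s,a}m(s,a)$. Every linear combination of occupation measures is a flow. The bias terms telescope against a flow, so for **every** policy $\tilde\pi$,

$$
\langle m,r\rangle=M(m)J(\tilde\pi)+\langle m,A^{\tilde\pi}\rangle.
\tag{3}
$$

For an occupation measure, this is the performance difference lemma. We exploit the freedom to choose $\tilde\pi$. With $m_+$ and $m_-$ the positive and negative parts of $m$, define its *cancellation* by

$$
\operatorname{can}(m)=\sum_s\min\Big\{\sum_am_+(s,a),\ \sum_am_-(s,a)\Big\}.
$$

**Lemma 3.1.** *For every flow $m$ there is a policy $\tilde\pi$ such that*

$$
|\langle m,r\rangle-M(m)J(\tilde\pi)|\le\epsilon^\star\operatorname{can}(m).
$$

*Proof.* At each state, take $\tilde\pi(\cdot|s)$ proportional to whichever of $m_+(s,\cdot)$ and $m_-(s,\cdot)$ has the larger sum. Choose it arbitrarily if both vanish. The larger part contributes zero to $\langle m,A^{\tilde\pi}\rangle$. The smaller part contributes at most $\epsilon^\star$ times its sum in absolute value. Now apply (3). ∎

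### 3.2 Sensitivity of Performance and Stationary Distributions

Applying the lemma to the flows $\mu_{\pi'}-t\mu_\pi$ determines how much divergence a change in performance requires. For $\Delta>0$, let $p_\pi=(J(\pi)-\min J)/\Delta\in[0,1]$. Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws.

**Theorem 3.2.** *For all policies $\pi,\pi'$,*

$$
\mathrm{kl}(p_\pi\|p_{\pi'})\le\frac{\epsilon^\star}{\Delta}\,
\mathbb E_{s\sim d_\pi}D_{\rm KL}(\pi\|\pi')[s],
\tag{4}
$$

*and $|J(\pi')-J(\pi)|\le\sqrt{2\epsilon^\star\Delta}\,\bar H$.*

Next, call $\Lambda\ge0$ a *sensitivity constant* of the MDP if

$$
D_{\rm TV}(d_{\pi'}\|d_\pi)\le\Lambda\,\bar D_{\rm TV}(\pi'\|\pi)
\qquad\text{for all }\pi,\pi'.
\tag{5}
$$

For example, Zhang and Ross (2021, Lemma 3) give $\Lambda=\kappa^\star-1$ for ergodic MDPs, where $\kappa^\star$ is the largest Kemeny constant. However (5) is obtained, it improves itself.

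**Theorem 3.3.** *Let $\Lambda$ be a sensitivity constant. For all $\pi,\pi'$ and every convex $f\in C^2(0,\infty)$ with $f(1)=0$,*

$$
D_f(d_{\pi'}\|d_\pi)\le\frac{\Lambda}{1+\Lambda}\,D_f(\mu_{\pi'}\|\mu_\pi).
$$

*Moreover,*

$$
D_{\rm KL}(d_\pi\|d_{\pi'})\le\Lambda\,\mathbb E_{s\sim d_\pi}D_{\rm KL}(\pi\|\pi')[s],
\qquad
D_{\rm TV}(d_{\pi'}\|d_\pi)\le\sqrt{2\Lambda}\,\bar H.
\tag{6}
$$

*Finally, $\epsilon^\star\le1+\Lambda$ for every reward with values in $[0,1]$.*

**Proposition 3.4.** *If every $P_\pi$ is irreducible and reversible, then $2(\sigma^\star)^2$ is a sensitivity constant. Hence*

$$
D_{\rm TV}(d_{\pi'}\|d_\pi)\le2\sigma^\star\sqrt{\bar D_{\rm KL}(\pi'\|\pi)}.
$$

By (3), the surrogate error equals $\sum_s(d_{\pi'}-d_\pi)(s)\,\mathbb E_{a\sim\pi'}A^\pi(s,a)$. Thus (1) holds for reversible MDPs, including controlled birth–death queues, with $4\sqrt\delta$ in place of $\sqrt{2\delta}$.

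### 3.3 The Surrogate Error

Fix a positive policy $\pi$, and take norms in $L^2(\mu_\pi)$. Call $u:\mathcal S\times\mathcal A\to\mathbb R$ *null* if $u\mu_\pi$ is a flow of mass zero.

A null function can be large while depending only weakly on the action. This is how small policy changes accumulate into a large distribution shift. The next lemma limits this accumulation at the states where actions matter.

**Lemma 3.5.** *For every null $u$ and every $c:\mathcal S\to\mathbb R$,*

$$
\|cA^\pi\|_2\le\tfrac92\,\epsilon^\star\,\|u-c\|_2.
$$

Applying it to a truncation of $\mu_{\pi'}/\mu_\pi$ gives our main result.

**Theorem 3.6.** *In every finite unichain MDP, for all policies $\pi,\pi'$,*

$$
\boxed{\;
|J(\pi')-J(\pi)-L_\pi(\pi')|\;\le\;77\,\epsilon^\star\bar H^2\;\le\;77\,\epsilon^\star\bar D_{\rm KL}(\pi'\|\pi).
\;}
$$

**Remark 3.7.** For the unnormalized discounted return, the error is at most $77\epsilon^\star\bar D_{\rm KL}/(1-\gamma)$. The remaining horizon factor is only the normalization. The TRPO bound is $4\gamma\|A^\pi\|_\infty\max_sD_{\rm KL}/(1-\gamma)^2$. We save a factor of the horizon and replace the worst state by an average, at the price of maximizing the advantage over policies. Neither bound is smaller on every instance.

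## 4. Trust Region Guarantees for ACPO

### 4.1 Performance and Constraint Bounds

**Corollary 4.1.** *If $\pi_{k+1}$ solves (2), then*

$$
J_{C_i}(\pi_{k+1})\le l_i+77\,\epsilon^\star_{C_i}\delta\qquad\text{for all }i.
$$

*If $\pi_k$ is feasible, then also $J(\pi_{k+1})\ge J(\pi_k)-77\epsilon^\star\delta$.*

*Proof.* Apply Theorem 3.6 to each cost and to the reward. A feasible $\pi_k$ is itself a candidate in (2), so $L_{\pi_k}(\pi_{k+1})\ge0$. ∎

### 4.2 Feasibility and Recovery

Suppose that bounds $\hat\epsilon\ge\epsilon^\star$ and $\hat\epsilon_i\ge\epsilon^\star_{C_i}$ are known. Let the line search accept $\pi$ only if

$$
L_{\pi_k}(\pi)\ge77\hat\epsilon\bar H^2,
\qquad
J_{C_i}(\pi_k)+L_{\pi_k,C_i}(\pi)+77\hat\epsilon_i\bar H^2\le l_i\quad\forall i.
$$

By Theorem 3.6, every accepted policy is feasible and has average reward at least $J(\pi_k)$. The test involves only averages under the current stationary distribution.

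When (2) has no solution, ACPO takes a recovery step. By Theorem 3.2, any such step that stays inside the trust region loses at most $\sqrt{2\epsilon^\star\Delta\delta}$ in reward.

## 5. Examples and Lower Bounds

We address three questions: (i) How much is gained by removing mixing? (ii) Can the bounds be improved? (iii) Is $\sigma^\star$ itself a sensitivity constant?

### 5.1 Comparison with Mixing Constants

**Slow exogenous dynamics.** Let $s=(y,x)$, where $y\in\{0,1\}$ flips with probability $\eta$ regardless of the action. Independently, with probability $\beta$ per step, $x$ resets to a fixed value. Otherwise $x$ follows an arbitrary controlled law. Rewards lie in $[0,1]$.

Couple two runs that differ in their first action by sharing the path of $y$ and the reset times. They agree from the first reset onward, so $\epsilon^\star\le1/\beta$ for every $\eta$. In contrast, $(\sigma^\star)^2$, Kemeny's constant and the mixing time are all $\Omega(1/\eta)$. So is the bias span, if rewards at $y=1$ exceed those at $y=0$ by a fixed margin.

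**Long queues.** A queue on $\{0,\dots,n\}$ moves up with probability $1/4$, and down with probability $1/2$ or $3/4$ according to the action. It otherwise stays put, as it does when a move is blocked. For a state cost $C\in[0,1]$, summing the Poisson equation over $j>s$ gives

$$
\tfrac14d_\pi(s)\big(V_C^\pi(s+1)-V_C^\pi(s)\big)=\sum_{j>s}d_\pi(j)\big(C(j)-J_C(\pi)\big).
$$

Since $d_\pi(j+1)/d_\pi(j)\in[1/3,1/2]$, each increment has absolute value at most $4$. Hence $\epsilon_C^\star\le1$, and the violation is at most $77\delta$ for every buffer size. For $C(s)=\mathbf 1\{s>0\}$, each increment is at least $2/3$, so the bias span is at least $2n/3$.

### 5.2 Tightness

**The entropy inequalities are exact.** At a state $o$, action $a\in\{0,1\}$ leads to state $a$. From there the chain returns to $o$ with probability $1/T$ per step, regardless of the action. The reward is the indicator of state $1$. Then

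$$
d_\pi(o)=\frac1{1+T},\qquad
\Delta=\frac T{1+T},\qquad
p_\pi=\pi(1|o),\qquad
\epsilon^\star=T,
$$

and the least sensitivity constant is $T$. Both (4) and the KL inequality in (6) are equalities for all pairs of policies that agree outside $o$.

**ACPO attains the order $\epsilon_C^\star\delta$.** At $o$, action $a\in\{\pm1\}$ leads to state $a$, and the next step returns to $o$. Let $r(s,a)=a$, $C(o,a)=0$, $C(s,a)=sa$ for $s=\pm1$, and $l=0$. Then $\epsilon_C^\star=2$. Start from the uniform policy, which is feasible, and optimize over all policies.

Let $\theta_s$ be the mean action at $s$. The reward surrogate is $\sum_sd_{\pi_k}(s)\theta_s$, and the cost surrogate is $(\theta_1-\theta_{-1})/4$. For $\delta\le\log2$, strict convexity shows that the unique solution of (2) is $\theta_s\equiv\theta$, where $\delta=\mathrm{kl}(\frac{1+\theta}2\|\frac12)\le\theta^2$. Its true cost is $\theta^2/2\ge\epsilon_C^\star\delta/4$.

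**The maximum over policies is needed.** Start a counter $z$ at zero and add $n$ successive actions $\pm1$. The state records the time and the counter. In one further step, pay $(n+1)\cos(\omega z)$ with $\omega=n^{-1/2}$, and restart.

Let $\pi_\theta$ have mean action $\theta$ at every state. Coupling the later actions gives $\|A^{\pi_\theta}\|_\infty\le2(n+1)/\sqrt n$ for every $\theta$. Also $J(\pi_\theta)=\operatorname{Re}(\cos\omega+i\theta\sin\omega)^n$, and $L_{\pi_0}(\pi_\theta)=0$ by symmetry. Therefore

$$
\lim_{\theta\to0}\frac{|J(\pi_\theta)-J(\pi_0)-L_{\pi_0}(\pi_\theta)|}{\bar D_{\rm KL}(\pi_\theta\|\pi_0)}
=n(n-1)\sin^2\!\omega\,\cos^{n-2}\!\omega\sim\frac n{\sqrt e}.
$$

Theorem 3.6 would thus fail, with any constant, if $\epsilon^\star$ were maximized only over the segment joining $\pi$ to $\pi'$.

### 5.3 Dependence on the Eigenvalues

Take two states, with a slow action that switches state with probability $\beta<1/2$ and a fast action that switches with probability $1/2$. Every policy is reversible, and $(\sigma^\star)^2=1/(2\beta)$. Let $\pi$ always be slow, and let $\pi'$ be fast with probability $u$ at one state. Then

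$$
\lim_{u\to0}\frac{D_{\rm TV}(d_{\pi'}\|d_\pi)}{\bar D_{\rm TV}(\pi'\|\pi)}
=\frac{1/2-\beta}{2\beta}=\frac{(\sigma^\star)^2-1}2.
$$

For small $\beta$, (5) is therefore false with $\Lambda=\sigma^\star$. The sensitivity constant in Proposition 3.4 has the right order.

## 6. Conclusions

The safety of a trust region step is controlled by the largest effect of one action under any policy, and needs no mixing assumption beyond the unichain condition. Our guarantees concern finite MDPs with exact advantages, and using them requires an upper bound on $\epsilon^\star$. The optimal constant in Corollary 4.1 lies between $1/4$ and $77$. Determining it, and accounting for estimation error, are directions for future work.

## A. Appendix

### A.1 Notation and an Integral Identity

Write $d,\mu,A$ for the quantities of $\pi$, and $d',\mu'$ for those of $\pi'$.

It suffices to prove Theorem 3.2, inequality (6) and Theorem 3.6 for positive policies. To see this, mix both policies with the uniform policy with weight $\tau\downarrow0$. The matrix $I-P_\pi+\mathbf 1\mathbf 1^\top$ is invertible for every policy, so $d_\pi$, $J(\pi)$ and $A^\pi$ are smooth in $\pi$. This handles all terms except the KL divergences. Those on the left sides are lower semicontinuous. On the right sides, mixing does not increase any statewise divergence, and states with $d(s)=0$ contribute $O(\tau\log(1/\tau))$.

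For positive policies, $\mathbb E$ denotes expectation under $\mu$, and $\bar z(s)=\sum_a\pi(a|s)z(s,a)$. Note that $\bar A=0$. Put

$$
\rho=\pi'/\pi,\qquad R=\mu'/\mu=\bar R\rho,\qquad h=|\sqrt\rho-1|,
$$

so that $\mathbb Eh^2=\bar H^2$.

For probability vectors $q',q$, define

$$
e_t(q',q)=
\begin{cases}
\sum(q'-tq)_+,&t\ge1,\\
\sum(tq-q')_+,&0<t<1.
\end{cases}
$$

Taylor's formula with integral remainder at $1$ gives

$$
D_f(q'\|q):=\sum q\,f(q'/q)=\int_0^\infty f''(t)\,e_t(q',q)\,dt,
\tag{7}
$$

with the usual conventions at zeros. Since $\min(x,y)=x-(x-y)_+$, any two policies satisfy

$$
G(t):=\operatorname{can}(\mu'-t\mu)=e_t(\mu',\mu)-e_t(d',d).
\tag{8}
$$

Thus $\int f''G=\mathbb E[f(R)-f(\bar R)]$ for positive policies. We use two choices of $f$.

For $f_1(t)=t\log t$, the chain rule gives

$$
\int f_1''G=\mathbb E_{s\sim d'}D_{\rm KL}(\pi'\|\pi)[s].
\tag{9}
$$

For $f_0(t)=\frac1{1+t}-\frac12$, subtracting the mean-zero term $f_0'(\bar R)(R-\bar R)$ gives

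$$
\int f_0''G=\mathbb E\frac{(R-\bar R)^2}{(1+\bar R)^2(1+R)}\le\bar H^2.
\tag{10}
$$

Here we used $(R-\bar R)^2=\bar Rh^2(\sqrt R+\sqrt{\bar R})^2\le\bar Rh^2(1+R)(1+\bar R)$. By Cauchy–Schwarz, we also have

$$
D_{f_0}(q'\|q)=\sum\frac{(q'-q)^2}{4(q'+q)}\ge\tfrac12D_{\rm TV}(q'\|q)^2.
\tag{11}
$$

### A.2 Proofs of the Sensitivity Bounds

Let $\phi$ be any reward with $J_\phi\ge0$ for all policies. The flow $\mu'-t\mu$ has nonpositive mass for $t\ge1$, and its negative has nonpositive mass for $t<1$. Lemma 3.1 therefore gives

$$
\begin{aligned}
J_\phi(\pi')-tJ_\phi(\pi)&\le\epsilon_\phi^\star G(t)\qquad(t\ge1),\\
tJ_\phi(\pi)-J_\phi(\pi')&\le\epsilon_\phi^\star G(t)\qquad(t<1).
\end{aligned}
\tag{12}
$$

**Proof of Theorem 3.2.** If $\Delta=0$, the second claim is trivial. Otherwise apply (12) to $\phi=(r-\min J)/\Delta$ and to $1-\phi$. Both have largest absolute advantage $\epsilon^\star/\Delta$.

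Let $q,q'$ be the Bernoulli laws with means $p_\pi,p_{\pi'}$. At most one of the two terms of $e_t(q',q)$ is positive, so

$$
e_t(q',q)\le(\epsilon^\star/\Delta)\,G(t).
$$

Integrating against $f_1''$ and using (9) gives (4), after exchanging $\pi$ and $\pi'$. Integrating against $f_0''$ and using (10) and (11) gives $(p_{\pi'}-p_\pi)^2\le2\epsilon^\star\bar H^2/\Delta$. ∎

**Proof of Theorem 3.3.** Fix a positive $\pi$ and a pair $(s,a)$. Let $\pi_u$ play $a$ at $s$ with probability $u$, and follow $\pi$ otherwise. By (3), for any reward $\phi$,

$$
J_\phi(\pi_u)-J_\phi(\pi)=u\,d_{\pi_u}(s)A_\phi^\pi(s,a).
$$

Also $\bar D_{\rm TV}(\pi_u\|\pi)\le u\,d_\pi(s)$. If $\phi$ is the indicator of a set of states, applying (5) and letting $u\to0$ gives $|A^\pi_\phi(s,a)|\le\Lambda$. By continuity in $\pi$, we get $\epsilon_\phi^\star\le\Lambda$.

For any $\phi$ with values in $[0,1]$, the same argument gives $\epsilon_\phi^\star\le1+\Lambda$. Indeed,

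$$
|J_\phi(\pi')-J_\phi(\pi)|\le D_{\rm TV}(\mu'\|\mu)\le D_{\rm TV}(d'\|d)+\bar D_{\rm TV}(\pi'\|\pi).
$$

Now take arbitrary $\pi,\pi'$. Apply (12) to the indicator of $\{d'>td\}$ if $t\ge1$, and of $\{d'<td\}$ if $t<1$. This gives

$$
e_t(d',d)\le\Lambda G(t).
\tag{13}
$$

By (8), this is equivalent to $e_t(d',d)\le\frac\Lambda{1+\Lambda}e_t(\mu',\mu)$, and (7) proves the first claim. Integrating (13) against $f_1''$ and $f_0''$, as in the previous proof, gives (6). ∎

**Proof of Proposition 3.4.** Put

$$
g=d/d',\qquad Q(s,s')=d'(s)P_{\pi'}(s,s'),\qquad F(s,s')=d(s)(P_{\pi'}-P_\pi)(s,s').
$$

Reversibility of both chains gives $Q(s,s')(g(s)-g(s'))=F(s,s')-F(s',s)$. Since $\sum|F|\le2\bar D_{\rm TV}(\pi'\|\pi)$,

$$
\sum_{s,s'}Q(s,s')|g(s)-g(s')|\le4\bar D_{\rm TV}(\pi'\|\pi).
$$

We bound the left side from below by the standard level-set argument from Cheeger's inequality. The variational formula for the spectral gap says that, for every $v$,

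$$
\sum_{s,s'} Q(s,s')(v(s)-v(s'))^2\ge(\sigma^\star)^{-2}\sum_{s,s'} d'(s)d'(s')(v(s)-v(s'))^2.
$$

Take $v=\mathbf 1\{g>t\}$ and integrate over $t$. Each squared difference becomes $|g(s)-g(s')|$. By Jensen's inequality, the resulting right side is at least

$$
(\sigma^\star)^{-2}\sum_sd'(s)|g(s)-1|=2(\sigma^\star)^{-2}D_{\rm TV}(d'\|d).
$$

This proves (5) with $\Lambda=2(\sigma^\star)^2$. The last claim follows from (6). ∎

### A.3 Truncating a Flow

Clipping a function destroys the flow equation. The next lemma restores it by adjusting one parameter at each state. It plays the role that stopping times play in martingale inequalities.

**Lemma A.1.** *Let $\pi$ be positive, let $I=[i_0,i_1]$, and let $M\in I$. For each $s$, let $\Gamma_s\subset I^{\mathcal A}$ be a continuous, coordinatewise nondecreasing curve from $i_0\mathbf 1$ to $i_1\mathbf 1$. There is a function $z$ such that $z\mu$ is a flow of mass $M$ and $z(s,\cdot)\in\Gamma_s$ for all $s$.*

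*Proof.* For each $b\in I$, exactly one point $\Psi_s(b)$ of $\Gamma_s$ has mean $b$ under $\pi(\cdot|s)$. By monotonicity, its coordinate $a$ is $1/\pi(a|s)$-Lipschitz in $b$.

On the compact convex set $K=\{b\in I^{\mathcal S}:\sum_sd(s)b(s)=M\}$, define

$$
\Phi(b)(s')=\frac1{d(s')}\sum_{s,a}\mu(s,a)P(s'|s,a)\,\Psi_s(b(s))_a.
$$

By stationarity, each coordinate is a weighted average of points of $I$. The map is continuous and preserves the mean under $d$, so it sends $K$ into itself. Brouwer's theorem gives a fixed point $b$. Take $z(s,a)=\Psi_s(b(s))_a$. ∎

### A.4 Proof of Lemma 3.5

We may assume $\epsilon^\star>0$. Put $\eta=u-c$.

**Step 1: a vector inequality.** For null $z$, equation (3) and Lemma 3.1 give

$$
|\mathbb E[zA]|\le\epsilon^\star\operatorname{can}(z\mu)=\tfrac{\epsilon^\star}2\big(\mathbb E|z|-\mathbb E|\bar z|\big).
$$

Let $Z$ be a finite vector of null functions. As in the Marcinkiewicz–Zygmund argument, apply this inequality to $z=\langle\xi,Z\rangle$ and average over a standard Gaussian vector $\xi$. With Euclidean norms, we obtain

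$$
|\mathbb E[ZA]|\le\tfrac{\epsilon^\star}2\big(\mathbb E|Z|-\mathbb E|\bar Z|\big).
\tag{14}
$$

**Step 2: the coordinates of $Z$.** Let $\beta=4/(9\epsilon^\star)$. There is a null function of the form

$$
y=\bar y+\beta c^2A.
$$

Indeed, for the row vector $\nu=d\bar y$, the flow equation reads

$$
\nu(I-P_\pi)=\beta\sum_{s,a}\mu(s,a)c(s)^2A(s,a)P(\cdot|s,a).
$$

The right side sums to zero, and $I-P_\pi$ is bijective on zero-sum row vectors. Note that $\mathbb E[yA]=\beta\|cA\|_2^2$.

Next, choose a finite set $\mathcal T$ of integer powers of $2$ that meets $[|c(s)|/3,\,2|c(s)|/3]$ whenever $c(s)\ne0$. Let $\operatorname{proj}$ denote projection onto an interval. For each $t\in\mathcal T$, Lemma A.1 with $I=[-t,t]$ and $M=0$ gives a state function $v_t$ such that $\operatorname{proj}_{[-t,t]}(u-v_t)$ is null. Subtracting this function from $u$ shows that

$$
w_t=\operatorname{proj}_{[u-t,\,u+t]}(v_t)
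$$

is null. Define the state function $w_t^0=\operatorname{proj}_{[c-t,\,c+t]}(v_t)$, and set

$$
W=(tw_t)_{t\in\mathcal T},\quad
W^0=(tw_t^0)_{t\in\mathcal T},\quad
Z=(y,W),\quad
Z^0=(\bar y,W^0),\quad
N=|Z^0|.
$$

Both $Z^0$ and $N$ depend only on the state.

**Step 3: pointwise estimates.** Fix $(s,a)$. We have $N\ge t|w_t^0|\ge t(|c|-t)$ for all $t\in\mathcal T$. The choice of $\mathcal T$ therefore gives

$$
c^2\le\tfrac92N,
\qquad\text{and hence}\qquad
(y-\bar y)^2\le\tfrac92N\beta^2c^2A^2.
\tag{15}
$$

The intervals defining $w_t$ and $w_t^0$ are translates by $\eta$, so $|w_t-w_t^0|\le|\eta|$. If $t>|w_t^0|+|c|+|\eta|$, then $w_t^0$ is interior to both intervals, and $w_t=v_t=w_t^0$.

Consequently, every $t$ with $w_t\ne w_t^0$ satisfies $t^2\le N+t(|c|+|\eta|)$. By (15), such a $t$ obeys

$$
t\le\sqrt N+|c|+|\eta|\le\big(1+\tfrac3{\sqrt2}\big)\sqrt N+|\eta|.
$$

The squares of the powers of $2$ up to $x$ sum to at most $\frac43x^2$. Since $\frac43(1+\frac3{\sqrt2})^2<13$, it follows that

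$$
|W-W^0|\le\sqrt{13N}\,|\eta|+\tfrac2{\sqrt3}\eta^2.
\tag{16}
$$

**Step 4: the right side of (14).** Let $e(s)$ be a unit vector with $Z^0=Ne$, and put $\psi(x)=|x|-\langle x,e\rangle$. Since $|\bar Z|\ge\langle\bar Z,e\rangle$,

$$
\mathbb E|Z|-\mathbb E|\bar Z|\le\mathbb E\psi(Z).
$$

The function $\psi$ is $2$-Lipschitz and satisfies

$$
2N\psi(x)=|x-Z^0|^2-(|x|-N)^2\le|x-Z^0|^2.
$$

By (16), some point $W^1$ on the segment from $W^0$ to $W$ has $|W^1-W^0|^2\le13N\eta^2$ and $|W-W^1|\le\frac2{\sqrt3}\eta^2$. Together with (15), this gives

$$
\psi(Z)\le\psi(y,W^1)+\tfrac4{\sqrt3}\eta^2
\le\tfrac94\beta^2c^2A^2+\big(\tfrac{13}2+\tfrac4{\sqrt3}\big)\eta^2
\le\tfrac94\beta^2c^2A^2+9\eta^2.
$$

This also holds when $N=0$, because then $(y,W^1)=0$.

**Step 5: conclusion.** Keeping only the first coordinate on the left of (14),

$$
\beta\|cA\|_2^2\le\tfrac98\epsilon^\star\beta^2\|cA\|_2^2+\tfrac92\epsilon^\star\|\eta\|_2^2.
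$$

By the choice of $\beta$, the first term on the right is half of the left side. Hence $\|cA\|_2^2\le\frac{81}4(\epsilon^\star)^2\|\eta\|_2^2$. ∎

### A.5 Proof of Theorem 3.6

By (3), the surrogate error is $\mathbb E[(R-\rho)A]$.

**Step 1: truncate the density ratio.** Since $\int_2^3f_0''=7/144$, inequality (10) gives a level $X\in[2,3]$ with $G(X)\le21\bar H^2$.

Apply Lemma A.1 with $I=[0,X]$, $M=1$ and the curves $\alpha\mapsto\min(\alpha\rho(s,\cdot),X)$. We obtain a state function $\alpha\ge0$ such that

$$
U=\min(\alpha\rho,X)
$$

makes $U\mu$ a flow of mass one. Both $R-U$ and $U-1$ are null.

At a state with $\alpha\le\bar R$, we have $R-U\ge0$, so there is no cancellation. At a state with $\alpha>\bar R$, we have $U=X$ where $R\ge X$, and $R\le U\le X$ elsewhere. At such a state, $(R-U)_+=(R-X)_+$ and $(R-U)_-\le(R-X)_-$.

Thus $\operatorname{can}((R-U)\mu)\le G(X)$. Lemma 3.1 and (3) give

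$$
|\mathbb E[(R-U)A]|\le21\,\epsilon^\star\bar H^2.
\tag{17}
$$

**Step 2: apply Lemma 3.5.** Put $k=\min(\alpha,X)$ and $c=k-1\in[-1,2]$. The value $U$ lies between $k$ and $k\rho$, so $|\sqrt U-\sqrt k|\le\sqrt k\,h$. Since $U,k\le3$, we get $|U-k|\le6h$. Lemma 3.5 with $u=U-1$ yields

$$
\|cA\|_2\le27\,\epsilon^\star\bar H.
\tag{18}
$$

**Step 3: compare $U$ with $\rho$.** Let $\omega=U-\rho-c$. We claim that

$$
|\omega|\le2|c|h+2h^2.
\tag{19}
$$

Write $U-k=\lambda(\rho-1)$ with $\lambda\in[0,k]$, so that $\omega=(\lambda-1)(\rho-1)$.

Suppose first that $c\ge1$ or $U=k\rho$. Then $|\omega|\le|c||\rho-1|\le|c|(2h+h^2)$, which implies (19) because $|c|\le2$.

In the remaining case, $c<1$ and $U\ne k\rho$. Then $k=\alpha$, $U=X\ge2$ and $\rho>1$. The upper bound on $\omega$ follows as before from $\omega\le c(\rho-1)$. For the lower bound, use $X-k\ge1-c_+$ and $2h\le1+h^2$:

$$
\begin{aligned}
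-\omega=\rho-1-(X-k)
&\le2h+h^2-(1-c_+)\\
&=2c_+h+(1-c_+)(2h-1)+h^2\\
&\le2c_+h+2h^2.
\end{aligned}
$$

This proves (19).

**Step 4: conclusion.** Since $c$ depends only on the state, $\mathbb E[cA]=0$. By (18), (19) and Cauchy–Schwarz,

$$
|\mathbb E[(U-\rho)A]|=|\mathbb E[\omega A]|
\le2\|cA\|_2\bar H+2\epsilon^\star\bar H^2
\le56\,\epsilon^\star\bar H^2.
$$

Adding (17) gives $|J(\pi')-J(\pi)-L_\pi(\pi')|\le77\,\epsilon^\star\bar H^2$. ∎
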